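\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathptmx}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Controllable and Coobservable Sublanguages via Minimal Separating Communication in Hierarchical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Komenda and Masopust obtain a controllable and coobservable sublanguage of a specification by communicating every occurrence of selected events, chosen to make the specification separable. We let a supervisor decide, from what it has seen, to which group of supervisors each occurrence is announced. Such a protocol is admissible if it makes a given regular centralized solution separable, and coobservable with respect to a separable over-approximation of the plant. If any two groups are nested or disjoint, we prove that the existence of an admissible protocol is decidable. If one exists, we compute a finite-state protocol that is inclusion-minimal among all admissible protocols, including those with infinite memory. Thus the language of Komenda and Masopust is achieved with a minimal admissible subset of their messages. If every observable event may be broadcast, every regular centralized solution is achieved without their assumptions. If separability or the condition on the groups is dropped, existence becomes undecidable and the only minimal protocol can be noncomputable. Our algorithm is not efficient.

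\medskip\noindent
\textbf{\textit{Index terms---}} Discrete-event systems, Decentralized supervisory control, Coobservability, Separability, Minimal communication
\end{abstract}

\section{Introduction}
In the framework of Ramadge and Wonham~\cite{RW87}, a discrete-event system is kept within a specification by a supervisor that disables controllable events. When sensors and actuators are spread over several sites, this task is shared by local supervisors. Rudie and Wonham~\cite{RW92} showed that if one supervisor suffices to disable an event, the achievable languages are the controllable and coobservable ones. A specification that is not coobservable has to be restricted, or the supervisors have to exchange information.

Think of a warehouse in which every conveyor section has its own controller. A section must stop when the buffer behind it is full, but it does not see parcels leave that buffer. Reporting every parcel solves the problem, although many of the reports affect no decision. One would like to send only those reports that cannot be spared.

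Komenda and Masopust~\cite{KM17} gave a constructive method of the first kind. They extend the local alphabets until the specification is separable, and compute a local language over each extended alphabet. Their main theorem~\cite[Theorem~7]{KM17} says that the product of these languages, if contained in the specification, is controllable and coobservable. The local languages have to be controllable, nonconflicting and normal (or observable, if all controllable events are observable), and a supervisor has to control every controllable event it is told about. The communication is static: once an event is selected, all its occurrences are sent. The theorem does not say whether the messages are needed, and dynamic observations are left there for future work.

In this paper, we strengthen that theorem to dynamic communication with a guarantee of minimality. Each occurrence of an event is announced, without delay, to a group of supervisors chosen by its sender. We keep the principle of~\cite{KM17}: a protocol is \emph{admissible} if it makes a given centralized solution separable, and coobservable with respect to a separable over-approximation of the plant. We assume that the network is \emph{hierarchical}, that is, any two groups are nested or disjoint. This covers all networks of two supervisors, broadcast among any number of supervisors, and the architectures constructed in~\cite{KM17}.

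For such networks and arbitrary regular plants, we decide whether an admissible protocol exists and, if so, compute a finite-state one that is inclusion-minimal among all admissible protocols, whatever memory they use (Theorem~\ref{main}). Under the hypotheses of~\cite{KM17}, this gives the same language with a minimal admissible subset of the messages (Corollary~\ref{corKM}). If every observable event may be broadcast, it gives any regular centralized solution with the original actuators and without nonconflict or normality assumptions (Corollary~\ref{corCentral}). For full observations, we give two conditions under which the protocol is minimal among all protocols that ensure coobservability (Theorem~\ref{opt}). In general, neither separability nor the hierarchy can be dropped (Theorem~\ref{limits}). The price of minimality is that our computation is centralized and expensive, see Section~\ref{complexity}.

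The closest earlier work is that on minimal communication, surveyed by Sears and Rudie~\cite{SR16}. Rudie, Lafortune and Lin~\cite{RLL03} treat two agents, and Wang, Lafortune and Lin~\cite{WLL08} treat systems with no cycles other than self-loops. Both work with policies defined on the transitions of a given automaton. An obstacle known from this literature is the lack of monotonicity: silence carries information, so an additional message can destroy a solution. Barrett and Lafortune~\cite{BL00} study supervisors that exchange state estimates. Minimality with no bound on memory was obtained by Yin and Lafortune~\cite{YL18} for sensor activation, where each agent switches its own sensors and this obstacle does not arise. We are not aware of an earlier construction that is minimal among all history-dependent protocols of several interacting senders.

Other methods distribute a specification without such a guarantee. They include supervisor localization~\cite{CW10} and relative coobservability~\cite{CZW16}. The selection of a static set of events is studied in~\cite{RKK06}. Abd Alrahman and Piterman~\cite{AP25} also let the participants of an event vary along a run, in a model of reconfigurable channels.

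Our proofs borrow several ideas. Grouping local histories by their common part is the common-information approach~\cite{NMT13}, and nested descriptions of knowledge are standard in games with hierarchical information~\cite{PR79}. Our order on words is a variant of the wreath-product order~\cite{Sims94}. The negative result compares words through lock-step observations, as Tripakis~\cite{Tr04} does; Yin~\cite{Yin26} encodes rewriting systems in this way for a non-monotone fusion rule.

\section{Preliminaries}
For the basic notions of supervisory control, see~\cite{CL08}. We write $\overline{X}$ for the prefix closure of a language $X$, and $X/u=\{v\mid uv\in X\}$ for its \emph{residual} by a word $u$. The projection $P_B$ erases all letters outside the alphabet $B$. The synchronous product $\|_i X_i$ of languages $X_i\subseteq C_i^*$ consists of the words $w$ over $\bigcup_i C_i$ with $P_{C_i}(w)\in X_i$ for all $i$. The languages are \emph{nonconflicting} if $\overline{\|_i X_i}=\|_i\overline{X_i}$. A language $X$ is \emph{separable} with respect to $(C_i)_i$ if $X=\|_iP_{C_i}(X)$, or, equivalently, if it is a product of some languages over these alphabets. A \emph{generator} is a deterministic finite automaton with a partial transition function.

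The plant is a generator $G$ over $A$ with $L=L(G)$, and $K\subseteq L$ is a specification. Supervisor $i\in I=\{1,\dots,n\}$ observes $A_{o,i}$ and controls $A_{c,i}$. We put $A_o=\bigcup_iA_{o,i}$, $A_c=\bigcup_iA_{c,i}$ and $P_o=P_{A_o}$, and speak of \emph{full observations} if $A_o=A$. A language $M\subseteq L$ is \emph{controllable} if $\overline M(A\setminus A_c)\cap L\subseteq\overline M$, and \emph{normal} if $\overline M=L\cap P_o^{-1}P_o(\overline M)$. It is \emph{observable} if there are no $s,s'\in\overline M$ and $a\in A_c$ with $P_o(s)=P_o(s')$, $sa\in L\setminus\overline M$ and $s'a\in\overline M$.

\subsection{Decentralized Supervisory Control with Communication}
A \emph{network} assigns to each $a\in A_o$ a \emph{sender}, which is a supervisor observing $a$, and a nonempty chain $\G_a$ of subsets of $I$, called \emph{groups}. Every group in $\G_a$ contains all supervisors that observe $a$. The network is \emph{hierarchical} if any two groups in $\bigcup_a\G_a$ are nested or disjoint. Let
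\[
  B_i=\{a\in A_o\mid i\in g\text{ for all }g\in\G_a\},\qquad
  \Lh=\{s\in A^*\mid P_{B_i}(s)\in P_{B_i}(L)\text{ for all }i\}.
\]
Thus $B_i$ contains the events that $i$ always learns about, and $\Lh\supseteq L$ is the corresponding separable over-approximation of the plant.

A \emph{realization} of a nonempty language $M\subseteq L$ is a language $S\subseteq\Lh$ with $L\cap S=\overline M$ that is generated by a generator in which all unobservable transitions are self-loops, and all events outside $A_o\cup A_c$ are self-looped at every state. It describes a centralized supervisor. Every nonempty regular controllable and observable language has a realization (Lemma~\ref{realization} in the appendix). For full observations we always take $S=\overline M$. We put $S_o=P_o(S)=S\cap A_o^*$.

Let $\Gamma=\{(a,g)\mid a\in A_o,\ g\in\G_a\}$, and let $\pi\colon\Gamma^*\to A_o^*$ forget the groups. For nonempty $f\subseteq I$, let $\Gamma_f=\{(a,g)\in\Gamma\mid f\subseteq g\}$ and $w_f=P_{\Gamma_f}(w)$. We write $i$ for $\{i\}$.

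Consider a map $\tau$ that assigns a group $\tau(sa)\in\G_a$ to every nonempty word $sa\in S_o$. It tags the words of $S_o$ by $\eps^\tau=\eps$ and $(sa)^\tau=s^\tau(a,\tau(sa))$. The information of supervisor $i$ after $s\in S$ is $\theta_i(s)=(P_o(s)^\tau)_i$. So the members of the chosen group learn the event and the group, and the others learn nothing. The map $\tau$ is a \emph{protocol} if the senders can execute it:
\[
  \tau(sa)=\tau(s'a)\quad\text{whenever } sa,s'a\in S_o \text{ and } \theta_j(s)=\theta_j(s') \text{ for the sender } j \text{ of } a .
\]
Its \emph{tagged language} is $D(\tau)=\{s^\tau\mid s\in S_o\}$. The protocol is \emph{static} if $\tau(sa)$ depends only on $a$, and \emph{finite-state} if $D(\tau)$ is regular. In the latter case, a sender $j$ executes it by running a generator for $P_{\Gamma_j}(D(\tau))$. We write $\tau'\le\tau$ if $\tau'(s)\subseteq\tau(s)$ for all $s$. Minimality always refers to this order, with the network and $S$ fixed.

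A language $X\subseteq S$ is \emph{coobservable with respect to $Y$ under $\tau$} if, for all $s\in\overline X$ and $a\in A_c$ with $sa\in Y\setminus\overline X$, there is $i$ with $a\in A_{c,i}$ such that no $s'\in\overline X$ satisfies $\theta_i(s')=\theta_i(s)$ and $s'a\in\overline X$. For a static protocol, this is the usual coobservability with respect to extended alphabets.

\section{Main Idea of the Approach}
Tagging splits an event $a$ into the letters $(a,g)$, and supervisor $i$ sees the fixed alphabet $\Gamma_i$. Separability therefore makes sense for dynamic communication. We call a protocol $\tau$ \emph{admissible} if
\begin{itemize}
  \item[(A1)] $D(\tau)$ is separable with respect to $(\Gamma_i)_{i\in I}$, and
  \item[(A2)] $S$ is coobservable with respect to $\Lh$ under $\tau$.
\end{itemize}
With information $h\in P_{\Gamma_i}(D(\tau))$, supervisor $i$ enables the events in
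\begin{equation}\label{law}
  \gamma_i(h)=(A\setminus A_{c,i})\cup\{a\mid sa\in S\text{ for some }s\in S\text{ with }\theta_i(s)=h\}.
\end{equation}

\begin{theorem}\label{sound}
Let $M$ be controllable, let $S$ be a realization of $M$, and let $\tau$ be admissible. Then $M$ is coobservable with respect to $L$ under $\tau$, and the closed loop of $G$ with the supervisors~\eqref{law} generates $\overline M$. In particular, it is nonblocking for the marking $M$.
\end{theorem}
\begin{proof}
Coobservability follows from (A2), because $\overline M\subseteq S$ and $L\setminus\overline M\subseteq\Lh\setminus S$. Let $s\in\overline M$ and $sa\in L$. If $sa\in\overline M$, all supervisors enable $a$. Otherwise $a\in A_c$ by controllability, and some supervisor disables $a$ by (A2). The claim follows by induction on $s$.
\end{proof}

We then say that $\tau$ \emph{achieves} $M$. In the next two examples, admissibility is the same as coobservability of $M$ with respect to $L$, see Lemma~\ref{automatic} below.

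\begin{example}
Let $A_{o,1}=A_{c,1}=\{a\}$, $A_{o,2}=A_{c,2}=\{b\}$, $L=\{a,b\}^*$ and $M=K=b^*a^*$. Each event may be kept private or announced to both supervisors. Since $K$ is not separable with respect to $\{a\}$ and $\{b\}$, the method of~\cite{KM17} communicates every $a$ or every $b$. It sends at least $m$ messages on $b^ma^m$. The least admissible protocol announces only the first $a$, and so sends at most one message on any word.\qed
\end{example}

\begin{example}\label{colour}
Let $(V,E)$ be a directed graph without loops. Let $A_{o,1}=V\cup E\cup\{\#\}$, $A_{o,2}=E\cup\{c\}$, $A_{c,1}=\emptyset$ and $A_{c,2}=\{c\}$. The plant generates the prefixes of the words $v\#\#ec$, where $v$ is an endpoint of the edge $e$. The language $M$ arises from $L$ by forbidding $c$ if $v$ is the head of $e$. Let $\G_\#=\{\{1\},I\}$, and let every other event have the set of its observers as its only group.

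After $v$, a protocol announces $\#$ some number $m(v)\in\{0,1,2\}$ of times. It is admissible if and only if $m$ is a proper coloring of the graph. Already for a single edge, a dynamic protocol succeeds while both static protocols fail, including the one that sends everything it can.\qed
\end{example}

Example~\ref{colour} shows that admissibility is not monotone, so minimality cannot be certified by testing messages one at a time. Instead, we order all admissible protocols linearly and take the best one. It exists by compactness and is easily seen to be minimal. The work lies in proving that it is finite-state. For this, we show that the futures of two histories of the same finite type can be exchanged. If the futures differed, one of the two exchanges would give a better protocol.

\section{Separability and Dynamic Communication}
We first show that both separability and the hierarchy are needed. The proof is in the appendix.

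\begin{theorem}\label{limits}
Let $g,g'\subseteq I$ be incomparable. Consider instances with full observations, a regular prefix-closed controllable language $M$, and a network that uses only the groups $g$, $g'$ and $I$.
\begin{enumerate}
  \item It is undecidable whether some protocol makes $M$ coobservable with respect to $L$. There is an instance in which a static protocol does so, but the unique minimal protocol that does so is not computable.
  \item If $g\cap g'\ne\emptyset$, both statements also hold for admissible protocols.
\end{enumerate}
\end{theorem}

The benefit of (A1) is that admissibility can be checked in windows of bounded depth. A \emph{local family} is a tuple $F=(\gamma_i)_{i\in I}$ of partial maps from $\Gamma_i^*$ to subsets of $A$ containing $A\setminus A_{c,i}$, whose domains $D_i$ are nonempty and prefix-closed. Its \emph{product} is $D=\|_iD_i$. The family is \emph{correct} if the following hold for all $w\in D$, where $s=\pi(w)$.
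\begin{itemize}
  \item[(C1)] For $a\in A_o$, we have $sa\in S$ if and only if $w(a,g)\in D$ for some $g$.
  \item[(C2)] For $a\in A_o$ with sender $j$, there is at most one $g$ with $w_j(a,g)\in D_j$.
  \item[(C3)] If $sa\in S$, then $a\in\bigcap_i\gamma_i(w_i)$. If $a\in A_c$ and $sa\in\Lh\setminus S$, then $a\notin\bigcap_i\gamma_i(w_i)$.
\end{itemize}

\begin{lemma}\label{families}
The products of correct families are exactly the tagged languages of admissible protocols. For an admissible $\tau$, the family~\eqref{law} is correct and has product $D(\tau)$.
\end{lemma}
\begin{proof}
Let $\tau$ be admissible. The product of~\eqref{law} is $D(\tau)$ by (A1), which gives (C1). Condition (C2) holds because $\tau$ is a protocol, and (C3) follows from~\eqref{law} and (A2).

Conversely, let $F$ be correct. By (C1), (C2) and induction on length, $\pi$ is a bijection from $D$ onto $S_o$. Hence $D=D(\tau)$ for a map $\tau$, which is a protocol by (C2). It satisfies (A1), since $D$ is a product. Let $s\in S$, $a\in A_c$ and $sa\in\Lh\setminus S$. Then $P_o(s)a\in\Lh\setminus S$, so $a\notin\gamma_i(\theta_i(s))$ for some $i$. This $i$ controls $a$, and the first part of (C3) shows that it witnesses (A2).
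\end{proof}

Let $N$ be the number of states of the generator for $S$. Fix a complete deterministic automaton for each $P_{B_i}(L)$, and let $q_i(h)$ be its state after $P_{B_i}(\pi(h))$. Since $P_{B_i}(\pi(w))=P_{B_i}(\pi(w_i))$, the states $q_i(w_i)$ determine for which $a$ we have $\pi(w)a\in\Lh$.

The \emph{$m$-label} of $h\in D_i$ consists of $q_i(h)$ and the partial map $z\mapsto\gamma_i(hz)$ on the words of length at most $m$. By the \emph{label} we mean the $N$-label. For $w\in D$, let $\Lambda(w)$ be the tuple of labels of $w_1,\dots,w_n$, and let $\Lambda^-(w)$ be the tuple of their $(N-1)$-labels.

\begin{lemma}\label{window}
Let $F$ be a correct family with product $D$. Let $F'$ be a local family with product $D'$ and label tuples $\Lambda'$. If $\Lambda'(\eps)=\Lambda(\eps)$ and $\Lambda'(D')\subseteq\Lambda(D)$, then $F'$ is correct.
\end{lemma}
\begin{proof}
We first show that, for $u,w\in D$,
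\begin{equation}\label{determines}
  \Lambda^-(u)=\Lambda^-(w)\quad\text{implies}\quad S/\pi(u)=S/\pi(w).
\end{equation}
By (C1), $S_o/\pi(w)=\pi(D/w)$. For $v\in D$ and an unobservable $a$, we have $\pi(v)a\in S$ if and only if $a\in\bigcap_i\gamma_i(v_i)$. Indeed, both hold if $a\notin A_c$. Otherwise (C3) applies, because $\pi(v)\in S\subseteq\Lh$ gives $\pi(v)a\in\Lh$. As unobservable transitions are self-loops, $\Lambda^-(w)$ thus determines the words of $S/\pi(w)$ of length less than $N$. The language $S$ has a complete automaton with $N+1$ states, in which inequivalent states are distinguished by a word of length less than $N$. This proves~\eqref{determines}.

Next we show by induction that every $w'\in D'$ has a partner $w\in D$ with $\Lambda(w)=\Lambda'(w')$ and $S/\pi(w)=S/\pi(w')$. The partner of $\eps$ is $\eps$. Let $w$ be a partner of $w'$, and let $w'x\in D'$ with $x\in\Gamma$. Equality of the labels implies that $wx\in D$ and that $\Lambda^-(wx)$ is the tuple of $(N-1)$-labels of $w'x$ in $F'$. Choose $u\in D$ with $\Lambda(u)=\Lambda'(w'x)$. Then $\Lambda^-(u)=\Lambda^-(wx)$, and~\eqref{determines} gives $S/\pi(u)=S/\pi(wx)=S/\pi(w'x)$. So $u$ is a partner of $w'x$.

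Conditions (C1)--(C3) at $w'$ depend only on $\Lambda'(w')$ and $S/\pi(w')$. They hold because they hold at the partner.
\end{proof}

\section{Computation of Minimal Protocols}
We collect the hypotheses of this section in one place.

\begin{assumption}\label{ass}
The plant $G$ and the alphabets $A_{o,i}$ and $A_{c,i}$ are arbitrary, and the network is hierarchical. The language $M\subseteq K$ is nonempty, regular and controllable, and $S$ is a realization of $M$ given by a generator with $N$ states.
\end{assumption}

\subsection{Main Result}

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, it is decidable whether an admissible protocol exists. If it does, one can compute a finite-state admissible protocol $\tau$ and finite-state local supervisors such that
\begin{enumerate}
  \item $M$ is coobservable with respect to $L$ under $\tau$, and the closed loop generates $\overline M$;
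  \item no admissible protocol $\tau'\neq\tau$, finite-state or not, satisfies $\tau'\le\tau$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{construction}. We first apply the theorem to the setting of~\cite[Theorem~7]{KM17}. There, $C_i$ below is the extended alphabet of supervisor $i$, and $A_{c,i}$ is its enlarged set of controllable events. The sets $g_a$ produced by the extension procedure of~\cite{KM17} are pairwise nested or disjoint. The observable case of that theorem is included as well, since a controllable and observable language is normal if $A_c\subseteq A_o$~\cite{CL08}.

\begin{corollary}\label{corKM}
Let $C_i\supseteq A_{o,i}$ be alphabets with union $A$, let $C_{o,i}=C_i\cap A_o$, and suppose that $C_{o,i}\cap A_c\subseteq A_{c,i}$. Let $R_i\subseteq P_{C_i}(L)$ be nonconflicting regular languages, each controllable and normal with respect to $P_{C_i}(L)$ and $C_{o,i}$, with $\emptyset\ne R=\|_iR_i\subseteq K$. Consider a hierarchical network in which the largest group of $\G_a$ is $g_a=\{i\mid a\in C_{o,i}\}$. Then $R$ has a realization for which the static protocol $\tau_0(sa)=g_a$ is admissible. Hence $R$ is achieved by a computable, finite-state, minimal admissible protocol $\tau\le\tau_0$.
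\end{corollary}
\begin{proof}
We have $\overline R=\|_i\overline{R_i}$. If $s\in\overline R$, $a\notin A_c$ and $sa\in L$, then $P_{C_i}(sa)\in\overline{R_i}$ for all $i$ by local controllability. So $R$ is controllable. Put
\[
  S=\{s\in A^*\mid P_{C_{o,i}}(s)\in P_{C_{o,i}}(\overline{R_i})\text{ for all }i\}.
\]
Then $\overline R\subseteq L\cap S$, and normality gives the converse inclusion. Since $B_i\subseteq C_{o,i}$, we have $S\subseteq\Lh$. So $S$ is a realization of $R$, and it equals $\overline R$ for full observations.

Under $\tau_0$, supervisor $i$ sees $P_{C_{o,i}}(s)$, and (A1) holds by the definition of $S$. Let $s\in S$, $a\in A_c$ and $sa\notin S$. Then $P_{C_{o,i}}(s)a\notin P_{C_{o,i}}(\overline{R_i})$ for some $i$ with $a\in C_{o,i}$. This $i$ controls $a$ and witnesses (A2). Now apply Theorem~\ref{main}.
\end{proof}

\begin{corollary}\label{corCentral}
Consider a hierarchical network with $I\in\G_a$ for all $a\in A_o$. Let $M\subseteq K$ be nonempty, regular, controllable and observable. For every realization, $M$ is achieved with the given sets $A_{c,i}$ by a computable, finite-state, minimal admissible protocol.
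\end{corollary}
\begin{proof}
Under the protocol that always chooses $I$, every supervisor sees $P_o(s)$. This protocol is admissible, so Theorem~\ref{main} applies.
\end{proof}

For full observations, one may take for $M$ the supremal controllable sublanguage of a regular $K$, if it is nonempty. For partial observations, one may take the result of any finite-state centralized synthesis, such as that of~\cite{YL16}.

\subsection{Construction of the Protocol}\label{construction}
The groups, together with $I$ and the singletons, form a tree under inclusion. We call its elements \emph{nodes}. The \emph{key} of $w\in\Gamma^*$ is the tuple $k$ with $k(f)=w_f$ for every node $f$. A tuple of words $k(f)\in\Gamma_f^*$ is \emph{compatible} if $k(c)$ projects to $k(f)$ whenever $c$ is a child of $f$. By Lemma~\ref{glue} in the appendix, the keys are exactly the compatible tuples. Membership in a product $\|_iD_i$ depends only on the leaf coordinates of the key, so we also regard such products as sets of keys.

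Let $f$ be a node with parent $p$. A word of $\Gamma_f^*$ has the form $u_0y_1u_1\cdots y_mu_m$ with $y_j\in\Gamma_p$ and \emph{blocks} $u_j\in(\Gamma_f\setminus\Gamma_p)^*$. At the root, the whole word is one block. Two words with the same projection $y_1\cdots y_m$ are compared by their first differing blocks, which are compared by length and then alphabetically. We denote this well-order by $<_f$.

List the nodes so that each precedes its children. For distinct keys $k,k'$, let $f$ be the first node at which they differ, and put $k\prec k'$ if $k(f)<_fk'(f)$. This makes sense because the keys agree at the parent of $f$. As a finite lexicographic combination of well-orders, $\prec$ is a well-order. A product $D'$ \emph{beats} a product $D$ if the least key of the symmetric difference $D\sd D'$ belongs to $D'$.

\begin{lemma}\label{best}
If an admissible protocol exists, then there is one whose tagged language beats that of every other admissible protocol. It is a minimal admissible protocol.
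\end{lemma}
\begin{proof}
A local family assigns to each pair $(i,h)$ one of finitely many values, one of which is ``undefined''. Every violation of the definition of a correct family involves finitely many pairs. So the correct families form a nonempty compact set in the product topology. The families whose product contains a given key form a closed subset.

Go through the keys in the order $\prec$. If some remaining family has the current key in its product, discard those that do not. At limit stages, take intersections. By compactness, some family is never discarded. Let $D=D(\tau)$ be its product. Suppose that the product $D'$ of a correct family first differs from $D$ at a key $k$. That family still remains when $k$ is considered, so $k\in D'\setminus D$ is impossible. Hence $D$ beats $D'$.

For minimality, let $x=(a,g)$ and $x'=(a,g')$ with $g'\subsetneq g$. For every $w$, the keys of $w$ and of $wx'$ first differ from the key of $wx$ at the node $g$, where their last block is shorter. So both precede it.

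Suppose that $\tau'\le\tau$ is admissible and $\tau'\ne\tau$. The least key of $D\sd D(\tau')$ is the key of a word $wx\in D\setminus D(\tau')$, say with $x=(a,g)$. Since $w\in D$ has a smaller key, $w\in D(\tau')$. Then $wx'\in D(\tau')$ for some $x'=(a,g')$ with $g'\subsetneq g$. But $wx'\notin D$, and its key precedes that of $wx$, a contradiction.
\end{proof}

From now on, $D$ is the tagged language from Lemma~\ref{best}. Labels refer to its family~\eqref{law}, whose domains are $D_i=P_{\Gamma_i}(D)$. A \emph{history} at a node $f$ is a word $w_f$ with $w\in D$.

Let $t$ be a history at a node $g$, and let $f\subseteq g$ be a node. An \emph{entry at $f$ below $t$} is a history at $f$ that projects to $t$ and has no proper prefix that does. It is empty if $t$ is, and otherwise it ends with the last letter of $t$. Consequently, if $c$ is a child of $f$, the entries at $c$ below $t$ are exactly the entries at $c$ below the entries at $f$ below $t$.

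We define the \emph{type} of a history from the leaves upwards. At a leaf, it is the label. At another node, the type of $t$ consists of one list for each child $c$. This list contains the distinct types of the entries at $c$ below $t$, in the order of their first occurrence under $<_c$. There are finitely many types at each node. The \emph{address} of an entry at $f$ below a history at $g$ is the sequence of types of its projections to the nodes on the path from $g$ to $f$.

\begin{lemma}\label{exchange}
Let $t,t'$ be histories at $g$ with the same type and, if $g\ne I$, the same projection to the parent of $g$. Let $h,h'$ be entries at a leaf $i\in g$ below $t$ and $t'$, respectively. If they have the same address, then $D_i/h=D_i/h'$.
\end{lemma}
\begin{proof}
We use induction on $|g|$. The following statement is trivial if $g$ is a leaf, and otherwise follows from the lemma for the children of $g$:
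\begin{itemize}
  \item[$(*)$] Two entries at a leaf that have the same address, and are both below $t$ or both below $t'$, have the same residual.
\end{itemize}

\emph{Step 1: cones.} The \emph{cone} of $t$ is the set of keys $k$ such that $t$ is a prefix of $k(g)$. For such $k$ and a node $f\subseteq g$, write $k(f)=r(f)z(f)$, where $r(f)$ is the shortest prefix that projects to $t$. Let $o$ be the restriction of $k$ to the nodes not contained in $g$. We write $k=[r;o,z]$.

Each of $r$, $z$ and $o$ is compatible on its nodes, and $r(g)=t$. The only further condition for compatibility of $k$ is $o(p)=t_p\,z(g)_p$, if $g$ has a parent $p$. Since $t_p=t'_p$, the possible pairs $(o,z)$ are the same for $t$ and $t'$, and they do not depend on $r$.

If $r(i)\in D_i$ for all $i\in g$, in particular if $k\in D$, then every $r(f)$ is an entry below $t$. We then call $r$ an \emph{entry tuple}, and the tuple $\alpha$ of the types of its coordinates its \emph{profile}. Since $t$ and $t'$ have the same type, the same profiles occur below both.

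By $(*)$, whether $[r;o,z]\in D$ for an entry tuple $r$ below $t$ depends only on $(\alpha,o,z)$. Let $Z$ be the set of triples for which it holds. Define $Z'$ in the same way for $t'$.

\emph{Step 2: copying the future of $t'$ to $t$.} We map entries below $t$ to entries below $t'$. Put $\rho(t)=t'$. If $u$ is an entry at $f$ and $v$ is an entry below $u$ at a child $c$ of $f$, let $\rho(v)$ be the $<_c$-first entry at $c$ below $\rho(u)$ that has the type of $v$. It exists because $u$ and $\rho(u)$ have the same type. The map $\rho$ preserves addresses and sends entry tuples to entry tuples.

Define a family $F^1=(\gamma_i^1)_i$ by
\[
  \gamma_i^1(uv)=\gamma_i(\rho(u)v)\quad\text{if $i\in g$, $u$ is an entry at $i$ below $t$, and $v\in\Gamma_i^*$,}
\]
where the left side is defined exactly when the right side is. On all other words, and for $i\notin g$, let $\gamma_i^1$ agree with $\gamma_i$. The domains are nonempty and prefix-closed.

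The entries $u$ and $\rho(u)$ have the same label. This has two consequences. First, the new label of $uv$ is the old label of $\rho(u)v$. Second, $\gamma_i^1(uv)=\gamma_i(uv)$ for $|v|\le N$. Hence the label of $u$ is unchanged, and so is the label of every word that has no entry below $t$ as a prefix. In particular, the labels of $\eps$ are unchanged.

Let $D^1$ be the product of $F^1$. Outside the cone of $t$, it has the same keys as $D$, with the same labels. A key $[r;o,z]$ in the cone belongs to $D^1$ if and only if $r$ is an entry tuple and $[\rho(r);o,z]\in D$, and then the two keys have the same labels. By Lemma~\ref{window}, $F^1$ is correct. Moreover, $D\sd D^1$ consists of the keys $[r;o,z]$ for which $r$ is an entry tuple below $t$ and $(\alpha,o,z)\in Z\sd Z'$. Such a key is in $D^1$ exactly when its triple is in $Z'$.

Interchanging $t$ and $t'$ gives a second correct family, with product $D^2$.

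\emph{Step 3: the two cones are ordered alike.} Let $[r;o,z]$ and $[\tilde r;\tilde o,\tilde z]$ be distinct keys with entry tuples below $t$, and let $f$ be the first node at which they differ. Their order is decided as follows.
\begin{itemize}
  \item If $f\not\subseteq g$, compare $o(f)$ with $\tilde o(f)$.
  \item If $f=g$, compare $z(g)$ with $\tilde z(g)$, since a common prefix does not affect $<_g$.
  \item If $f\subsetneq g$, compare $r(f)$ with $\tilde r(f)$ and, if these are equal, $z(f)$ with $\tilde z(f)$. Indeed, the keys agree at the parent of $f$, so $r(f)$ and $\tilde r(f)$ are entries below the same history there. They have equally many blocks, the last of which is empty. The blocks of $r(f)z(f)$ are the other blocks of $r(f)$ followed by the blocks of $z(f)$.
\end{itemize}
For a profile $\alpha$, let $r_\alpha$ be the entry tuple below $t$ obtained by choosing, from $g$ downwards, the first entry of the prescribed type. By the third case, $[r_\alpha;o,z]$ is the least key with the triple $(\alpha,o,z)$. Order the triples by these least keys. This is a well-order.

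The same well-order results if $t$ is replaced by $t'$. To see this, note that $r_\alpha(f)=r_{\tilde\alpha}(f)$ if and only if $\alpha$ and $\tilde\alpha$ agree on the path from $g$ to $f$. So the first node $f$ at which two least keys differ is determined by their triples. The comparison at $f$ involves $t$ only if $f\subsetneq g$ and $r_\alpha(f)\ne r_{\tilde\alpha}(f)$. In that case the two profiles have the same type at the parent of $f$, and the outcome is the order of $\alpha(f)$ and $\tilde\alpha(f)$ in the list stored in that type.

\emph{Step 4: conclusion.} Suppose that $Z\ne Z'$, and let $\zeta$ be the least triple of $Z\sd Z'$. By Steps~2 and~3, the least key of $D\sd D^1$ and the least key of $D\sd D^2$ both have the triple $\zeta$. If $\zeta\in Z'$, then $D^1$ beats $D$. If $\zeta\in Z$, then $D^2$ beats $D$. By Lemma~\ref{families}, both contradict the choice of $D$. Hence $Z=Z'$.

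Let $v\in D_i/h$. Since $D_i$ is a projection of $D$, some key $[r;o,z]\in D$ in the cone of $t$ has $r(i)=h$ and $z(i)=v$. As $Z=Z'$, we get $[\rho(r);o,z]\in D$. So $v\in D_i/\rho(h)$, which equals $D_i/h'$ by $(*)$. The other inclusion is symmetric.
\end{proof}

\begin{lemma}\label{count}
Let $d$ be the depth of the tree, and let $T$ bound the number of types at every node. Then each $D_i$ has a generator with at most $T^{(d+1)^2}$ states.
\end{lemma}
\begin{proof}
Let $I=g_0\supsetneq\dots\supsetneq g_m=\{i\}$ be the path to $i$. Let $X_j$ be the set of words of $D_i$ that are empty or end with a letter of $\Gamma_{g_j}$, and let $n_j$ be the number of residuals $D_i/h$ with $h\in X_j$. Every $h\in X_j$ is an entry below its own projection to $g_j$, with one of at most $T^{d+1}$ addresses. Lemma~\ref{exchange} at the root gives $n_0\le T^{d+1}$.

Fix a representative in $X_j$ for each of the $n_j$ residuals. A word $h\in X_{j+1}$ factors as $uv$, where $u\in X_j$ and $v$ has no letter of $\Gamma_{g_j}$. If $u^*$ represents $D_i/u$, then $u^*v\in X_{j+1}$ and $D_i/h=D_i/(u^*v)$. For fixed $u^*$, all these words $u^*v$ have the same projection to $g_j$. By Lemma~\ref{exchange} at $g_{j+1}$, they have at most $T^{d+1}$ residuals. Thus $n_{j+1}\le n_jT^{d+1}$. Since $X_m=D_i$ and $m\le d$, the claim follows.
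\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A bound $T$ is computable from the input, see Section~\ref{complexity}. Enumerate all tuples of generators over the alphabets $\Gamma_i$ with at most $T^{(d+1)^2}$ states each. For each tuple, let $E$ be the product of the generated languages. Form the local family with domains $P_{\Gamma_i}(E)$ that, at $h$, enables $A\setminus A_{c,i}$ and all $a$ such that $\pi(w)a\in S$ for some $w\in E$ with $w_i=h$.

This family has product $E$ and is given by finite automata, obtained by the subset construction. So (C1)--(C3) can be checked on the reachable states of the product of these automata with those for $S$ and the languages $P_{B_i}(L)$. By Lemma~\ref{families}, the test succeeds exactly when $E$ is the tagged language of an admissible protocol.

By Lemmas~\ref{best} and~\ref{count}, an admissible protocol exists if and only if some candidate passes, and then $D$ is the passing candidate that beats all other passing candidates. To compare two distinct candidates, we find the least key in their symmetric difference, which is a nonempty regular language. We treat the nodes in order and, at each node, the finitely many blocks in order. The possible values of the current block form a regular language. We take its least word and keep only the words with this block, which again form a regular language.

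Thus $D$, its protocol $\tau$ and the supervisors~\eqref{law} are computable and finite-state. Claim~1 is Theorem~\ref{sound}, and claim~2 is Lemma~\ref{best}.
\end{proof}

\subsection{Optimality among All Protocols for Full Observations}
Admissibility is in general stronger than coobservability. We now give two cases in which the notions coincide. The lemma does not require a hierarchical network.

\begin{lemma}\label{automatic}
Let $A_o=A$, let $M$ be nonempty, regular and controllable, and let $S=\overline M$. Suppose that
\begin{enumerate}
  \item $L$ is separable with respect to $(B_i)_{i\in I}$ and $A_{c,i}\subseteq B_i$ for all $i$, or
  \item $B_j=A$ for some $j$.
\end{enumerate}
Then a protocol is admissible if and only if it makes $M$ coobservable with respect to $L$.
\end{lemma}
\begin{proof}
In both cases $\Lh=L$, so (A2) is coobservability of $M$. It remains to derive (A1). In case~2, it holds because $\Gamma_j=\Gamma$.

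In case~1, let $w\in D(\tau)$ and $x=(a,g)$ be such that $wx\in\|_iP_{\Gamma_i}(D(\tau))$. By induction, it suffices to show that $wx\in D(\tau)$. Put $s=\pi(w)$. For every $i\in g$, there is $s^i$ with $\theta_i(s^i)=\theta_i(s)$, $s^ia\in\overline M$ and $\tau(s^ia)=g$.

If $a\in B_i$, then $i\in g$ and $P_{B_i}(sa)=P_{B_i}(s^ia)$. Otherwise $P_{B_i}(sa)=P_{B_i}(s)$. Hence $sa\in\Lh=L$. If $a\notin A_c$, controllability gives $sa\in\overline M$. If $a\in A_c$, all supervisors controlling $a$ are in $g$, and the words $s^i$ together with coobservability give $sa\in\overline M$. Finally, the sender $j$ of $a$ is in $g$, so $\tau(sa)=\tau(s^ja)=g$.
\end{proof}

\begin{theorem}\label{opt}
Consider Assumption~\ref{ass} with full observations. Suppose that $L$ is separable with respect to $(B_i)_{i\in I}$ and $A_{c,i}\subseteq B_i$ for all $i$, or that the groups of the network form a chain. Then it is decidable whether some protocol makes $M$ coobservable with respect to $L$. If so, the protocol of Theorem~\ref{main} is minimal among all such protocols.
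\end{theorem}
\begin{proof}
If the groups form a chain, a member $j$ of the smallest one has $B_j=A$. So Lemma~\ref{automatic} applies in both cases, and the claim follows from Theorem~\ref{main}.
\end{proof}

Together with Theorem~\ref{limits}, this classifies the families of groups that contain $I$, for full observations. Every solvable instance over such a family has a finite-state minimal admissible protocol exactly when the family is hierarchical. The same holds for plain coobservability exactly when the family is a chain.

\subsection{Complexity}\label{complexity}
If $G$ has $q$ states, there are at most
\[
  T_0=2^{q}\,\bigl(2^{|A|}+1\bigr)^{(|\Gamma|+1)^N}
\]
labels at a leaf. If there are at most $T_j$ types at each child of a node, there are at most $T_{j+1}=(T_j+1)^{nT_j}$ types at the node. So we may take $T=T_d$, and the bound of Lemma~\ref{count} on the memory of the senders is $(d+2)$-fold exponential. We do not claim that this bound is tight.

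The algorithm searches exhaustively below this bound. It does not replace the polynomial-time choice of static extensions in~\cite{KM17} when efficiency matters. Some cost is unavoidable: Example~\ref{colour} reduces 3-colorability to the existence of an admissible protocol. This problem is therefore NP-hard already for two supervisors and a finite separable plant language.

\section{Conclusion}
We have extended the separability approach to decentralized control from static to dynamic communication. In a hierarchical network, whenever a centralized solution has an admissible protocol, it has a computable finite-state one that is minimal among all admissible protocols. In particular, the messages of the static construction can be reduced to a minimal admissible subset without changing the closed-loop language.

Two questions remain open. One is the exact complexity of the problem. The other concerns plain coobservability for arbitrary plants when every event may be broadcast, since the instances of Theorem~\ref{limits} allow only one event to be forwarded.

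\appendix
\section{Proof of Theorem~\ref{limits}}
A \emph{normal system} consists of an alphabet $\Delta$, a word $p_0\in\Delta^*$ and finitely many rules $r=(u_r,v_r)$. The rule $r$ rewrites $u_rx$ to $xv_r$ for any $x\in\Delta^*$. There is a normal system for which the set $W$ of words derivable from $p_0$ is not recursive~\cite{Post43,Post44}. Fix one and add the rule $(\eps,\eps)$, which does not change $W$.

The members of $g$ observe $\Delta\cup\{\#\}$. The members of $g'$ observe a copy $\dot y$ of each $y\in\Delta$, one event $r$ for each rule, and events $b$, $e$ and $c$. Nothing else is observed. Choose $j\in g\setminus g'$ as the sender of $\#$. The only controllable event is $c$, and it is controlled only by some $j'\in g'\setminus g$. Let $\G_\#=\{g,I\}$, and let every other event have the set of its observers as its only group.

Let $\varphi$ be the morphism with $\varphi(y)=y\dot y$. Define the regular languages
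\begin{align*}
  X^-&=\{r\,u_r\,\varphi(x)\,\#\,e\mid r\text{ a rule},\ x\in\Delta^*\}\cup\{b\,p_0\,e\},\\
  X^+&=\{r\,\varphi(x)\,v_r\,\#\#\,e\mid r\text{ a rule},\ x\in\Delta^*\}\cup\{b\,p_0\,\#\,e\}.
\end{align*}
They are disjoint. Put $L=\overline{(X^-\cup X^+)c}$ and $M=\overline{X^-\cup X^+c}$. Since $L\setminus M=X^-c$, the language $M$ is controllable. It is coobservable under a protocol if and only if $j'$ distinguishes every word of $X^-$ from every word of $X^+$.

Before the first $\#$, supervisor $j$ has seen only a word $p\in\Delta^*$. Because of the rule $(\eps,\eps)$, every $p$ occurs followed by $\#\#$. So protocols correspond to arbitrary pairs of maps $m_1,m_2\colon\Delta^*\to\{0,1\}$, which say whether the first and the second $\#$ after $p$ is announced to $I$. The order on protocols is the pointwise order.

On a word starting with $r$, supervisor $j'$ sees $r$, the copy of $x$, the announced occurrences of $\#$, and $e$. On a word starting with $b$, it sees $b$, the announced occurrences of $\#$, and $e$. Hence coobservability means that
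\[
  m_1(p_0)=1\qquad\text{and}\qquad m_1(u_rx)\ne m_1(xv_r)+m_2(xv_r)\quad\text{for all $r$ and $x$.}
\]
For the rule $(\eps,\eps)$, this says that $m_2$ is constantly $1$. For the other rules, it then says that $m_1(u_rx)=1$ implies $m_1(xv_r)=1$.

Thus the solutions are the pairs in which $m_2\equiv1$ and $m_1$ is the indicator of a set that contains $p_0$ and is closed under the rules. The static protocol $m_1\equiv m_2\equiv1$ is a solution. In the least solution, $m_1$ is the indicator of $W$, so this protocol is not computable.

For undecidability, let a word $p_1\ne p_0$ be given. Take a new event $b'$ observed by the members of $g'$. Add $b'p_1\#e$ to $X^-$ and $b'p_0\#e$ to $X^+$. This adds the constraint $m_1(p_1)\ne m_1(p_0)$, so a solution exists if and only if $p_1\notin W$. This proves part~1.

If $g\cap g'\ne\emptyset$, a supervisor in the intersection observes all events. By case~2 of Lemma~\ref{automatic}, the solutions above are exactly the admissible protocols. This proves part~2.\qed

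\section{Auxiliary Results}
Both lemmas are standard, and we include the proofs for completeness.

\begin{lemma}\label{realization}
Every nonempty regular controllable and observable language $M\subseteq L$ has a computable realization.
\end{lemma}
\begin{proof}
Apply the subset construction to a generator for $\overline M$ to obtain a generator for $P_o(\overline M)$. Add a self-loop under an unobservable event $a$ at a subset if $a\notin A_c$ or $a$ is defined at some state of the subset. Let $S$ be the generated language. Then $\overline M\subseteq S$, and $S\subseteq\Lh$ because $P_o(S)\subseteq P_o(L)$.

Let $s\in\overline M$ and $sa\in L\cap S$. If $a\notin A_c$, then $sa\in\overline M$ by controllability. Otherwise $s'a\in\overline M$ for some $s'$ with $P_o(s')=P_o(s)$, and $sa\in\overline M$ by observability. By induction, $L\cap S=\overline M$.
\end{proof}

\begin{lemma}\label{glue}
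In a hierarchical network, every compatible tuple $k$ is the key of a word.
\end{lemma}
\begin{proof}
Let $\Gamma(f)=\bigcup_{i\in f}\Gamma_i$. From the leaves upwards, we construct a word over $\Gamma(f)$ that projects to $k(f')$ for all nodes $f'\subseteq f$. At a leaf, take $k(f)$.

Otherwise, take such a word $v^c$ for each child $c$ of $f$. A group that meets two children of $f$ contains $f$, so $\Gamma(c)\cap\Gamma(c')=\Gamma_f$ for distinct children. Every $v^c$ projects to $k(f)$. Cut each $v^c$ at its letters from $\Gamma_f$. Before, between and after the letters of $k(f)$, write the corresponding pieces of all the words $v^c$ one after another. The resulting word projects to $v^c$ on $\Gamma(c)$ for every $c$, as required.
\end{proof}

\end{document}
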